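# Tight lower bounds for stepsize rules in the multiobjective proximal gradient method with three and five objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the choice of stepsizes can improve the worst-case rates of the multiobjective proximal gradient method, as it does for a single objective. With three composite objectives, the answer is negative for every deterministic rule that knows the differentiable terms and accesses the nonsmooth terms only through the proximal subproblem and a common decrease test. This class contains predetermined schedules, the adaptive algorithms of Hoai, Khanh and Yao, and Armijo-type backtracking. For each such rule, each horizon $K$ and each sufficiently large condition number $\kappa$, we construct a strongly convex problem whose merit function after $k\le K$ steps is at least $e^{-Ck/\kappa}/64$ times its initial value, where $C$ is an absolute constant. With five objectives and any prescribed finite set of stepsizes, a single problem gives the same bound for all stepsize sequences from that set, even those chosen with full knowledge of the problem. In both settings we deduce an $\Omega(1/K)$ bound for convex problems. A constant stepsize attains these orders. Our examples have piecewise linear nonsmooth terms, and the results do not cover two objectives or purely smooth problems.

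*Keywords:* multiobjective composite optimization, proximal gradient method, adaptive stepsizes, silver stepsizes, complexity lower bounds

## 1. Introduction

Models in robust optimization and machine learning often have a few objectives, each made of a smooth loss and a nonsmooth term. We consider the problem

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=G_j+H_j, \tag{P}$$

under the following assumption.

**Assumption 1.** For $j=1,\dots,m$, the function $G_j$ has an $L$-Lipschitz gradient on $\mathbb R^n$, and $H_j$ is proper, closed and convex.

The proximal gradient method of Tanabe et al. [2] generates

$$x^{k+1}=\rho(x^k,t_k),\qquad t_k>0, \tag{1.1}$$

where $\rho(x,t)$ solves the subproblem recalled in Section 2. With a constant stepsize, its rates are $\mathcal O(1/\sqrt K)$, $\mathcal O(1/K)$ and linear in the nonconvex, convex and strongly convex cases [3]. Momentum, combined with a modified subproblem, improves the convex rate to $\mathcal O(1/K^2)$ [4].

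Much of the later work keeps the subproblem and changes the stepsize. Line searches were designed by Bello-Cruz et al. [5, 6] and Zhao et al. [7], and Barzilai–Borwein scalings by Chen et al. [8]. Hoai, Khanh and Yao [1] proposed the algorithms *AMPG1* and *AMPG2*, which compute $t_k$ from gradient differences and need no line search. In their experiments, mostly with two or three objectives, these algorithms take very long steps and outperform an accelerated method. Their proved rates, however, have the same order as those of a constant stepsize. This raises the question of whether a better analysis, or a better rule, can give a better order.

For $m=1$ a better rule exists. The silver schedule of Altschuler and Parrilo [9, 10] has the rate $\mathcal O(K^{-\log_2(1+\sqrt2)})$, with exponent about $1.27$. Bok and Altschuler [11] extended this rate to the proximal gradient method. Lower bounds for predetermined schedules were developed in [12, 13, 14, 15], and Jeong and Hong [16] showed that the silver rate is sharp among such schedules. Divilkovskiy [17] showed that adaptive stepsizes do better still on smooth problems. For several objectives, Sampaio [18] obtained lower bounds by embedding scalar problems. Bounds inherited in this way cannot exclude an acceleration that is available for $m=1$.

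**Main contributions:** Let $\kappa=L/\mu$ be sufficiently large, where $\mu$ is the strong convexity modulus of the $G_j$.

(i) With three objectives, every deterministic rule in the sense of Definition 2.2 needs $\Omega(\kappa\log(1/\varepsilon))$ iterations in the worst case to reduce the merit function by a small factor $\varepsilon$ (Theorem 5.1). This covers AMPG1, AMPG2 and the silver schedule.

(ii) With five objectives and any prescribed finite set of stepsizes, one problem gives the same bound for all sequences from that set (Theorem 5.2). Here the stepsizes may be random and may depend on the problem in any way.

(iii) In both settings, the convex rate $\mathcal O(1/K)$ and the standard stationarity rate cannot be improved (Theorem 6.1).

The examples depend on the horizon $K$, and we do not optimize the very large constants.

The proof has two parts. We first build a function on which gradient steps are slow, whatever their lengths, if no coordinate may decrease. We then enforce these one-sided constraints, one for each coordinate, with only two or four piecewise linear functions. The first part borrows the idea of penalizing the overshoot of long steps from the scalar lower bounds [12, 13, 14, 15]. The second uses the resisting oracle of Nemirovski and Yudin [19] and a variant of Afriat's construction of utility functions [20].

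**Organization of the paper:** Section 2 recalls the known rates and defines the class of rules. Sections 3 and 4 carry out the two parts of the construction. Section 5 treats the strongly convex case, Section 6 the convex and nonconvex cases, and Section 7 concludes.

## 2. Preliminaries

Inequalities between vectors and the positive part $(\cdot)_+$ are understood componentwise. For $x\in\operatorname{dom}F$ and $t>0$, put

$$\varphi_{x,t}(u)=\max_{j}\{\langle\nabla G_j(x),u-x\rangle+H_j(u)-H_j(x)\}+\frac1{2t}\|u-x\|^2 .$$

Its unique minimizer is $\rho(x,t)$, and its minimum value is $\theta(x,t)\le0$. We measure progress by the merit function

$$u_0(x)=\sup_{u\in\mathbb R^n}\min_j\{F_j(x)-F_j(u)\}.$$

It vanishes exactly at the weakly Pareto optimal points, and for $m=1$ it is the optimality gap. Given $x^0$, we write

$$\Delta=F_1(x^0)-\inf F_1,\qquad R=\sup\{\|x-x^0\|:F(x)\le F(x^0)\}.$$

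Note that $u_0(x^0)\le\Delta$.

**Lemma 2.1** ([3, Theorems 3.2, 5.2, 5.4, Proposition 4.1 and the proof of Theorem 5.1]). *Let Assumption 1 hold, and let $t_k=1/(2L)$ in (1.1).*

(i) *$\min_{k<K}|\theta(x^k,1/L)|\le2\Delta/K$.*

(ii) *If all $G_j$ are convex and $R<\infty$, then $u_0(x^K)\le LR^2/K$.*

(iii) *If all $G_j$ are $\mu$-strongly convex, then $u_0(x^K)\le(1-\frac1{2\kappa})^Ku_0(x^0)$. In this case $u_0(x)\le\kappa|\theta(x,1/L)|$ for every $x\in\operatorname{dom}F$.*

**Definition 2.2.** A *stepsize rule* is a deterministic procedure that chooses $t_0,\dots,t_{K-1}>0$ in (1.1). It knows $K$, $L$, $\mu$, the functions $G_j$ on all of $\mathbb R^n$, and the iterates generated so far. Before choosing $t_k$, it may make finitely many *queries*. A query is a number $s>0$, and its answer consists of

$$\rho(x^k,t),\qquad\theta(x^k,t),\qquad\max_j\{F_j(\rho(x^k,t))-F_j(x^k)\}\qquad\text{for all }t\in(0,s].$$

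The rule remembers all answers and has no other information on the $H_j$.

**Example 2.3.** Predetermined schedules, AMPG1 and AMPG2 make no queries. Backtracking on $t$ needs one query per iteration if its test involves $G_j$ and $\nabla G_j$. The same is true for an Armijo-type test, which requires $F_j(\rho(x^k,t))\le F_j(x^k)+c\,\theta(x^k,t)$ for all $j$. Rules that use the individual values of the $H_j$ are outside Definition 2.2.

## 3. A function on which one-sided gradient steps are slow

Throughout Sections 3 and 4, fix an integer $K\ge1$ and a real number $T\ge2^{73}$. Put

$$\mu=\frac1{2T},\qquad D=2^{-73}T\ge1 .$$

We construct a function $g$ and study the iteration

$$w^0=0,\qquad w^{k+1}=w^k+t_k\,p(w^k),\qquad p(w):=(-\nabla g(w))_+, \tag{3.1}$$

with arbitrary $t_0,\dots,t_{K-1}>0$.

The idea is as follows. A coordinate that moves with speed $\gamma$ for a time $\tau$ lowers the function by about $\gamma^2\tau$. If one step of length $s$ carries it into a quadratic wall, it raises the function by about $\gamma^2s^2$. Since the coordinate cannot move back, this amount can drive other coordinates. A tree of such walls will anticipate every stepsize sequence.

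Put $\beta_q=2T(1-2^{-q})$. Then $1-\mu\beta_q=2^{-q}$ and $\beta_{q+1}-\beta_q=2^{-q}T$. A *label* is a triple of integers $(q,s,j)$ with

$$0\le q\le K,\qquad s\in\{2^{70},2^{71},\dots\},\qquad 1\le j\le T/s.$$

Its *window* is the interval

$$[\beta_q+2^{-q}(j-1)s,\ \beta_q+2^{-q}js]\subset[\beta_q,\beta_{q+1}].$$

We define a finite rooted tree. The root and each labelled vertex have one unlabelled child, called a *probe*, which has no children. Those of depth less than $K$ also have one child for each label. Let $V$ be the set of vertices other than the root, and let $v^-$ be the parent of $v$. Starting from $P_{\rm root}=1$, define the following numbers.

- For a probe $v$, put $\tau_v=2T$ and $E_v=P_{v^-}/2$.
- For a vertex $v$ with label $(q,s,j)$ and window $[\alpha_v,\tau_v]$, put
$$E_v=2^{-q}s^{-1/2}j^{-2}P_{v^-},\qquad P_v=E_v(\tau_v-\alpha_v)^2/\tau_v .$$

We have $1\le\tau_v\le2T$ for all $v$. The numbers $2^{-q}s^{-1/2}j^{-2}$ sum to less than $1/2$, so

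$$\sum_{v'\text{ child of }v}E_{v'}\le P_v . \tag{3.2}$$

For a labelled vertex, $P_v/P_{v^-}=8^{-q}s^{3/2}/(j^2\tau_v)$. Hence

$$\frac{P_v}{P_{v^-}}\ge\frac{8^{-q}s^{1/2}}{(2T/s)^3}\ \text{ for every }q,\qquad\frac{P_v}{P_{v^-}}=\frac{s^{1/2}}{j^3}\ \text{ for }q=0. \tag{3.3}$$

Let $\gamma_v=\sqrt{E_v/\tau_v}$ and $\Gamma=(\sum_{v\in V}\gamma_v^2)^{1/2}$. For $w\in\mathbb R^V$, put $\xi_v=w_v/\gamma_v$. Put $\chi_v=(\xi_v-\alpha_v)/(\tau_v-\alpha_v)$ for labelled $v$, and $\chi_{\rm root}=1$. With the one-sided Huber function $h(r)=\int_0^r\min\{1,u_+\}\,du$, define

$$g(w)=\frac\mu2\|w\|^2+\sum_{v\in V}E_v\,h\Big(2\chi_{v^-}-\frac{\xi_v}{\tau_v}\Big). \tag{3.4}$$

**Lemma 3.1.** *The function $g$ is $\mu$-strongly convex and has an $11$-Lipschitz gradient. Moreover, $g\ge0$ and $g(0)\le3/2$.*

*Proof.* The function $h$ is nonnegative and convex, and $h'$ is $1$-Lipschitz. An increment $\delta$ of $w$ changes the argument of the $v$-th term by

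$$\frac{2\delta_{v^-}}{\sqrt{P_{v^-}}}-\frac{\delta_v}{\sqrt{E_v\tau_v}},\qquad\text{where }\delta_{\rm root}:=0.$$

By (3.2), the sum of the squares of these changes, weighted by $E_v$, is at most

$$\sum_{v\in V}\Big(\frac{8E_v}{P_{v^-}}\delta_{v^-}^2+\frac2{\tau_v}\delta_v^2\Big)\le10\|\delta\|^2 .$$

This proves the first claim. At $w=0$ only the children of the root contribute, so $g(0)\le h(2)=3/2$. □

By (3.4), iteration (3.1) reads

$$\xi_v^{k+1}=\xi_v^k+t_k\big(\phi_v^k-\mu\xi_v^k-r_v^k\big)_+,\qquad\phi_v^k=h'\big(2\chi_{v^-}^k-\xi_v^k/\tau_v\big)\in[0,1],$$

where $r_v^k\ge0$ comes from the terms of the children of $v$. All coordinates are nonnegative and nondecreasing, and $\|p(w^k)\|\le\Gamma$. The form of $h'$ gives three further facts.

- If $\chi_{v^-}^k\le0$, then $\phi_v^k=0$, so the coordinate $v$ does not move.
- If $\chi_{v^-}^k\ge1$ and $\xi_v^k\le\tau_v$, then $\phi_v^k=1$.
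- If $v$ is a probe, or if $v$ is labelled and $\xi_v^k\le\alpha_v$, then $r_v^k=0$.

We say that a labelled vertex $v$ *fires at time $k$* if $\xi_v^{k-1}\le\alpha_v$ and $\xi_v^k\ge\tau_v$. The root fires at time $0$. By the first fact and induction, $\xi_v^k=0$ when the depth of $v$ exceeds $k$. A vertex that fires at a time less than $K$ therefore has a child for every label.

The *free motion* started at time $k_0$ is

$$\eta^{k_0}=0,\qquad\eta^{k+1}=\eta^k+t_k(1-\mu\eta^k)_+ .$$

Let $\iota_q$ be the first $k\in\{k_0,\dots,K-1\}$ with $\eta^{k+1}>\beta_q$, and let $\iota_q=\infty$ if there is none.

**Lemma 3.2.** *Suppose that $v$ fires at time $k_0$. Let $\eta$ be the free motion started at $k_0$, and let $k\ge k_0$.*

(i) *If $\eta^k\le2T$, then the probe $v'$ of $v$ satisfies $\xi_{v'}^k=\eta^k$.*

(ii) *A labelled child of $v$ whose window lies in $[\eta^k,\eta^{k+1}]$ fires at time $k+1$.*

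*Proof.* Before time $k_0$ we have $\chi_v\le0$, so all children of $v$ are at zero at time $k_0$. From then on $\chi_v\ge1$. By the three facts, the probe makes a step of the free motion from every position at most $2T$. A labelled child $v'$ does so from every position at most $\alpha_{v'}$. Both claims follow because $\eta$ is nondecreasing. □

The next lemma shows that a fast crossing of $[\beta_q,\beta_{q+1}]$ restarts the construction at a descendant.

**Lemma 3.3.** *In the setting of Lemma 3.2, suppose that $q\le K$, $\iota_{q+1}<K$ and $\iota_{q+1}-\iota_q<D$. Then a descendant $v'$ of $v$ with $P_{v'}\ge8^{-q}P_v$ fires at a time in $[\iota_q+1,\iota_{q+1}+1]$.*

*Proof.* We divide the proof into two parts.

**Part 1: a frequent step length.** For $\iota_q\le k\le\iota_{q+1}$, put

$$I_k=[\eta^k,\eta^{k+1}]\cap[\beta_q,\beta_{q+1}],\qquad\ell_k=2^q|I_k| .$$

There are at most $2D$ such indices, and $\sum_k\ell_k=T$. The terms with $\ell_k<2^{71}$ contribute at most $2^{72}D=T/2$.

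For $s=2^i$ with $i\ge70$, let $N_s$ count the indices with $2s\le\ell_k<4s$. If $N_s\le Ts^{-11/10}$ for every $s$, then the remaining terms contribute at most

$$4T\sum_{i\ge70}2^{-i/10}<T/2,$$

which is impossible. We can thus fix $s$ with $N:=N_s>Ts^{-11/10}$. Let $k_1<\dots<k_N$ be the corresponding indices.

**Part 2: a chain of firing vertices.** The interval $I_{k_1}$ has length at least $2\cdot2^{-q}s$, so it contains the window of a label $(q,s,j)$. By Lemma 3.2, the child $v_1$ of $v$ with this label fires at time $k_1+1$.

Suppose that $2\le i\le N$ and that $v_{i-1}$ fires at time $k_{i-1}+1$. Put

$$c=\eta^{k_{i-1}+1}\in[\beta_q,\beta_{q+1}],\qquad A(\eta)=\frac{\eta-c}{1-\mu c}.$$

Since $1-\mu A(\eta)=(1-\mu\eta)/(1-\mu c)$, the free motion started at time $k_{i-1}+1$ is $A(\eta^k)$. The slope of $A$ lies in $[2^q,2^{q+1}]$, and $A(\beta_{q+1})\le T$. Hence $A(I_{k_i})$ is a subinterval of $[0,T]$ of length at least $2s$. Its left endpoint is at most $2S_i$, where $S_i=\sum_{k_{i-1}<k<k_i}\ell_k$. It therefore contains the window of a label $(0,s,j_i)$ with $j_i\le2+2S_i/s$. The child $v_i$ of $v_{i-1}$ with this label fires at time $k_i+1$.

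Set $j_1=2T/s$. Since $\sum_iS_i\le T$ and $T/s<Ns^{1/10}$, we have

$$\sum_{i=1}^Nj_i\le2N+4T/s\le6Ns^{1/10}.$$

By (3.3) and the arithmetic–geometric mean inequality,

$$\frac{P_{v_N}}{P_v}\ge8^{-q}\prod_{i=1}^N\frac{s^{1/2}}{j_i^3}\ge8^{-q}\Big(\frac{s^{1/5}}{216}\Big)^N\ge8^{-q}.$$

Take $v'=v_N$. □

**Proposition 3.4.** *For all positive stepsizes in (3.1) and every $k\le K$, there are a unit vector $\pi\ge0$ and a number $0<\delta\le2T\Gamma$ such that*

$$g(w^k)-g(w^k+\delta\pi)\ge\tfrac1{16}\,8^{-k/D}.$$

*Proof.* Consider the pairs $(v,k_0)$ such that $v$ fires at time $k_0\le k$ and $P_v\ge8^{-k_0/D}$. The root gives one such pair. Choose one with $k_0$ as large as possible, and let $\eta$ be the free motion started at $k_0$.

Let $q$ be the least index for which $\iota_{q+1}\ge k$ or $\iota_{q+1}-\iota_q<D$. For $i<q$ we have $\iota_i+D\le\iota_{i+1}<k$. Thus $q$ exists, and

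$$k_0+qD\le\min\{k,\iota_q\}. \tag{3.5}$$

In particular, $q\le K$.

If $\iota_{q+1}<k$, then Lemma 3.3 gives a vertex $v'$ that fires at a time $k'\in(\iota_q,k]$. By (3.5), it satisfies $P_{v'}\ge8^{-q-k_0/D}\ge8^{-k'/D}$. This contradicts the choice of $k_0$. Hence $\iota_{q+1}\ge k$, and so $\eta^k\le\beta_{q+1}$.

Now let $v'$ be the probe of $v$, so that $\xi_{v'}^k=\eta^k$. Increase $\xi_{v'}$ to $2T$. This moves $w^k$ by at most $2T\gamma_{v'}$ along a coordinate vector. During the move, $\partial g/\partial\xi_{v'}=-\gamma_{v'}^2(1-\mu\xi_{v'})$. By (3.5), the decrease of $g$ is

$$\frac{\gamma_{v'}^2}{2\mu}(1-\mu\eta^k)^2=\frac{P_v}4(1-\mu\eta^k)^2\ge\frac{P_v}{16}\,4^{-q}\ge\frac1{16}\,8^{-k/D}.\qquad\square$$

Put $\varepsilon_0=\frac1{16}8^{-K/D}$. By convexity, the decrease in Proposition 3.4 is at most $\delta\|p(w^k)\|$. Therefore

$$\frac{\varepsilon_0}{2T\Gamma}\le\|p(w^k)\|\le\Gamma\qquad(k\le K). \tag{3.6}$$

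## 4. Construction of the composite objectives

### 4.1. The differentiable term and the prescribed iterates

We work with $x=(w,z,y)\in\mathbb R^V\times\mathbb R^{K+2}\times\mathbb R^{K+1}$ and start from $x^0=0$. Fix distinct $\lambda_0,\dots,\lambda_K\in[1,2]$ and put $\bar y=(2K+2)^{-1/2}$. All objectives will have the differentiable term

$$G(x)=g(w)+\frac12\|z\|^2+\frac12\sum_{i=0}^K\lambda_i(y_i-\bar y)^2 . \tag{4.1}$$

It is $\mu$-strongly convex with an $11$-Lipschitz gradient, and $G(0)-\min G\le2$. The block $z$ records the stepsizes and makes successive constraints strictly nested. The block $y$ is needed only to handle unbounded stepsizes.

Let $e_*,e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+2}$, and put $f_k=e_*+e_k$. Then $\|f_k\|^2=2$ and $\langle f_k,f_l\rangle=1$ for $k\ne l$. Given $\bar t>0$, choose $\epsilon>0$ with

$$\epsilon^2\Gamma^2(\bar t+2T)^2\le\varepsilon_0/2, \tag{4.2}$$

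and put $\epsilon_k=3^{k-K}\epsilon$.

A *history* is a sequence $a=(a_0,\dots,a_{k-1})$ of positive stepsizes, of length $|a|=k\le K$. It is *admissible* if $\sum_ia_i\le\bar t$. We define points $x_a=(w_a,z_a,y_a)$ recursively, with $x_a=0$ for the empty history. If $a$ is admissible and $|a|=k<K$, put

$$r_a=\Big(\frac{p(w_a)}{\|p(w_a)\|},\ \epsilon_kf_k,\ 0\Big),\qquad\sigma_a=-\frac{\langle\nabla G(x_a),r_a\rangle}{\|r_a\|^2},$$

$$d_a=\sigma_ar_a-(0,0,\nabla_yG(x_a)),\qquad\nu_a=d_a+\nabla G(x_a),\qquad x_{(a,t)}=x_a+td_a\quad(t>0).$$

Thus $\nu_a$ is the correction that the nonsmooth terms must add to $-\nabla G(x_a)$. Its $y$-block is zero.

**Lemma 4.1.** *Let $a$ be admissible, with $|a|=k$.*

(i) *The vector $w_a$ is the $k$-th iterate of (3.1) for some positive stepsizes, and $z_a=\sum_{i<k}c_if_i$ with $0<c_i\le\epsilon\Gamma a_i$. If $k<K$, then $r_a$ is well defined and $0<\sigma_a\le\Gamma$.*

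(ii) *If $k<K$, then $\langle\nu_a,d_a\rangle=0$. Moreover, for $k<l\le K$, every unit vector $\pi\ge0$ and every $y$,*

$$\langle\nu_a,(\pi,\epsilon_lf_l,y)\rangle>0. \tag{4.3}$$

*Proof.* (i) We argue by induction on $k$. Assume the claims on $w_a$ and $z_a$, and write $p=p(w_a)$. By (3.6) and (4.2),

$$\epsilon_k\sum_ic_i\le\epsilon^2\Gamma\bar t<\|p\|\le\Gamma .$$

Hence $\sigma_a=(\|p\|-\epsilon_k\sum_ic_i)/(1+2\epsilon_k^2)$ lies in $(0,\Gamma]$. Passing to $(a,t)$ makes a step of (3.1) with stepsize $t\sigma_a/\|p\|$ and adds $c_kf_k$ to $z_a$, where $c_k=t\sigma_a\epsilon_k$.

(ii) The definition of $\sigma_a$ gives $\langle\nu_a,r_a\rangle=0$, and so $\langle\nu_a,d_a\rangle=0$. With $\hat z=z_a+\sigma_a\epsilon_kf_k$, we have

$$\nu_a=\Big((\nabla g(w_a))_+-(\|p\|-\sigma_a)\frac p{\|p\|},\ \hat z,\ 0\Big),\qquad\|p\|-\sigma_a=\epsilon_k\langle\hat z,f_k\rangle .$$

The vector $\hat z$ is a positive combination of $f_0,\dots,f_k$. If $S$ is the sum of its coefficients, then $0<\langle\hat z,f_k\rangle\le2S$ and $\langle\hat z,f_l\rangle=S$. The left-hand side of (4.3) is therefore at least $(\epsilon_l-2\epsilon_k)S>0$. □

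### 4.2. The nonsmooth terms

The following lemma is a variant of Afriat's construction [20].

**Lemma 4.2.** *Let $X\subset\mathbb R^n$ be finite, and let $A_1,\dots,A_N$ be affine functions. There are $h_i\in\mathbb R$ and $M_i\ge1$ such that $H=\max_i\{h_i-M_iA_i\}$ has the following property. If $x\in X$, $A_i(x)\ge0$, and $A_l(x)>0$ for all $l<i$, then $H(x)\le h_i$.*

*Proof.* Proceed from $i=N$ down to $i=1$. Choose $h_i\ge0$ at least as large as every piece of index greater than $i$ on $X$. Then choose $M_i\ge1$ so that $h_i-M_iA_i(x)\le0$ for all $x\in X$ with $A_i(x)>0$. At a point $x$ as in the statement, the pieces of index less than $i$ are nonpositive, and the others are at most $h_i$. □

A *tree of histories* is a finite set $\mathcal A$ of histories that is closed under taking prefixes and contains a nonempty history. A member is *inner* if it is a proper prefix of another member. We require all inner members to be admissible, so that $x_a$ is defined for every $a\in\mathcal A$.

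**Proposition 4.3.** *Let $\mathcal A$ be a tree of histories. Put $m=3$ if its inner members are totally ordered by the prefix relation, and $m=5$ otherwise. There are convex piecewise linear functions $H_1=0,H_2,\dots,H_m$, independent of $y$, such that the objectives $F_j=G+H_j$ have the following properties.*

(i) *If $(a,s)\in\mathcal A$ and $0<t\le s$, then*

$$\rho(x_a,t)=x_a+td_a,\qquad\theta(x_a,t)=-\tfrac t2\|d_a\|^2,$$
$$\max_j\{F_j(x_a+td_a)-F_j(x_a)\}=G(x_a+td_a)-G(x_a).$$

(ii) *Every admissible $a\in\mathcal A$ satisfies $u_0(x_a)\ge\frac1{32}8^{-|a|/D}$.*

*Proof.* The nonsmooth terms will take turns. Those of one parity constrain the current step, while those of the other parity decrease to the affine pieces needed at the next step.

Add a formal inner history $\circ$ of length $-1$, regarded as the parent of the empty history. Put $x_\circ=0$ and $\nu_\circ=(0,e_*,0)$. Let $a$ be inner, and let $b\in\mathcal A$ extend $a$, possibly with $b=a$. Lemma 4.1 gives

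$$\langle\nu_a,x_b-x_a\rangle\ \begin{cases}=0,&|b|\le|a|+1,\\>0,&|b|\ge|a|+2.\end{cases} \tag{4.4}$$

Throughout the proof, $X=\{x_b:b\in\mathcal A\}$.

**Part 1: the functions for $m=3$.** For each parity, list the inner histories of that parity by increasing length. Apply Lemma 4.2 to the functions $A_a(x)=\langle\nu_a,x-x_a\rangle$ in this order. This gives $H_2$ and $H_3$.

Members of one list differ in length by at least two. Hence (4.4) and Lemma 4.2 give the following, whenever $a$ is in the list of $H$ and $b\in\mathcal A$ extends $a$:

$$H(x_b)\le h_a,\quad\text{with equality if }|b|\le|a|+1. \tag{4.5}$$

The equality holds because the piece of $a$ then takes the value $h_a$ at $x_b$.

**Part 2: the functions for $m=5$.** Different branches must now be ordered as well. Suppose that $a,b\in\mathcal A$ first differ in position $i$, so that $a_i\ne b_i$. The formula for $c_k$ in the proof of Lemma 4.1 shows that $\langle e_l,z_b-z_a\rangle=0$ for $l<i$, and that $\langle e_i,z_b-z_a\rangle$ has the sign of $b_i-a_i$.

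Choose positive numbers $W_{K-1},\dots,W_0$ in this order, so large that

$$W_i|\langle e_i,z_b-z_a\rangle|>\sum_{l=i+1}^{K-1}W_l|\langle e_l,z_b-z_a\rangle|+|\langle\nu_a,x_b-x_a\rangle|$$

for all such pairs with $a$ inner. This is possible because $\mathcal A$ is finite. Define

$$\omega_a=\Big(0,\sum_{0\le i<|a|}W_ie_i,\ 0\Big),\qquad A_a^\pm(x)=\langle\nu_a\pm\omega_a,x-x_a\rangle .$$

If $a$ and $b$ first differ in position $i$ and $\pm(b_i-a_i)>0$, then $A_a^\pm(x_b)>0$. If $b$ extends $a$, then $\langle\omega_a,x_b-x_a\rangle=0$, so $A_a^\pm(x_b)$ is the quantity in (4.4).

For each parity and each sign, list the inner histories of that parity lexicographically, with prefixes first. Compare stepsizes in increasing order for the sign $+$ and in decreasing order for the sign $-$. Applying Lemma 4.2 to the corresponding $A_a^\pm$ gives $H_2,\dots,H_5$.

Suppose that $a'$ precedes $a$ in a list and that $b$ extends $a$. Then either $a'$ is a prefix of $a$ with $|a'|\le|a|-2$, or $a'$ and $b$ first differ in a position $i$ with $\pm(b_i-a'_i)>0$. In both cases $A_{a'}^\pm(x_b)>0$. Thus (4.5) holds for all four functions.

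**Part 3: proof of (i).** Let $b=(a,s)\in\mathcal A$. For a function $H$ of the parity of $|a|$, (4.5) gives $H(x_b)=H(x_a)=h_a$. For a function of the other parity, (4.5) applied to the parent of $a$ gives $H(x_b)\le H(x_a)$. By convexity and $H_1=0$,

$$\max_j\{H_j(x_a+td_a)-H_j(x_a)\}=0\qquad(0\le t\le s). \tag{4.6}$$

When $m=3$, write $A_a^\pm=A_a$. The pieces of $a$ are active at $x_a$ and have multipliers at least one. Using $H_1=0$ again, we obtain for every $u$

$$\max_j\{H_j(u)-H_j(x_a)\}\ge\max\{0,-A_a^+(u),-A_a^-(u)\}\ge-\langle\nu_a,u-x_a\rangle .$$

The last step averages $A_a^+$ and $A_a^-$, which cancels $\omega_a$. Since $\nabla G(x_a)-\nu_a=-d_a$, it follows that

$$\varphi_{x_a,t}(u)\ge-\langle d_a,u-x_a\rangle+\frac1{2t}\|u-x_a\|^2 .$$

The right-hand side is minimized at $u=x_a+td_a$. Equality holds there by (4.6) and $\langle\nu_a,d_a\rangle=0$. This proves (i).

**Part 4: proof of (ii).** Take $\pi$ and $\delta$ from Proposition 3.4 at $w_a$, and put $u=x_a+\delta(\pi,\epsilon_Kf_K,0)$. This direction has a positive inner product with $\nu_\circ$ and, by (4.3), with every other $\nu_b$. It is orthogonal to every $\omega_b$. All affine pieces therefore decrease along it, and $H_j(u)\le H_j(x_a)$ for all $j$.

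The $z$-block of $u$ has norm at most $\sqrt2\,\epsilon\Gamma(\bar t+2T)$. By (4.2),

$$u_0(x_a)\ge G(x_a)-G(u)\ge\tfrac1{16}8^{-|a|/D}-\tfrac12\varepsilon_0\ge\tfrac1{32}8^{-|a|/D}.\qquad\square$$

## 5. The lower bounds for the strongly convex case of Problem (P)

From now on, $C=2^{79}$.

**Theorem 5.1.** *Let $K\ge1$ and $L,\mu>0$ with $\kappa=L/\mu\ge C$. There is a $\mu$-strongly convex function $G$ on some $\mathbb R^n$, with an $L$-Lipschitz gradient, that has the following property. For every stepsize rule in the sense of Definition 2.2, there are convex piecewise linear functions $H_2,H_3$ such that the iterates (1.1) for $F=(G,G+H_2,G+H_3)$, started at $x^0=0$, satisfy*

$$u_0(x^k)\ge\frac1{64}e^{-Ck/\kappa}\Delta\ge\frac1{64}e^{-Ck/\kappa}u_0(x^0)>0,\qquad k=0,\dots,K. \tag{5.1}$$

*Proof.* Multiplying all objectives by a positive constant and dividing the stepsizes by it does not change the iterates. We may therefore assume $L=11$. Then $T=\kappa/22\ge2^{73}$, and $8^{-k/D}\ge e^{-Ck/\kappa}$ because $22\ln8<64$. Take $G$ from (4.1). Since $u_0(x^0)\le\Delta\le2$, it suffices to show

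$$u_0(x^k)\ge\tfrac1{32}8^{-k/D}\qquad(k\le K). \tag{5.2}$$

By Lagrange interpolation, there is $c_K>0$ such that $|Q'(0)|\le c_K\max_i|Q(\lambda_i)|$ for all polynomials $Q$ of degree at most $K$. Put $\bar t=c_K/\bar y$.

Run the rule against the following answers. When its stepsizes so far form the history $a$, report the iterate $x_a$ and answer each query by the formulas of Proposition 4.3(i). These formulas involve only $G$, $x_a$ and $d_a$. Stop at the first $N$ for which $N=K$ or $(t_0,\dots,t_{N-1})$ is not admissible.

Let $\mathcal A$ consist of all prefixes of $(t_0,\dots,t_{N-1})$ and all $(a,s)$ such that $s$ was queried at $a$. Its inner members are the proper prefixes of $(t_0,\dots,t_{N-1})$. Proposition 4.3 gives a problem with $m=3$ for which all answers were correct. The rule is deterministic, so on this problem it chooses the same $t_0,\dots,t_{N-1}$.

Fix $k\le K$. If $t_0+\dots+t_{k-1}\le\bar t$, then $k\le N$, and (5.2) follows from Proposition 4.3(ii).

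Otherwise we use the block $y$. The $H_j$ do not depend on $y$, so (1.1) acts on $y$ by ordinary gradient steps at every iteration. Hence

$$y_i^k-\bar y=-\bar y\,Q(\lambda_i),\qquad Q(\lambda)=\prod_{l<k}(1-t_l\lambda).$$

Since $|Q'(0)|>\bar t$, some $i$ has $|y_i^k-\bar y|\ge1$. Replacing $y_i^k$ by $\bar y$ lowers every objective by at least $1/2$. This proves (5.2). □

The next theorem places no restriction on how the stepsizes are selected. The set $\mathcal T$ may, for example, consist of all positive numbers of a fixed floating-point format.

**Theorem 5.2.** *Let $K\ge1$, $\kappa=L/\mu\ge C$, and let $\mathcal T\subset(0,\infty)$ be finite and nonempty. With $G$ as in Theorem 5.1, there are convex piecewise linear functions $H_2,\dots,H_5$ such that the iterates (1.1) for $F=(G,G+H_2,\dots,G+H_5)$, started at $x^0=0$, satisfy (5.1) for every $(t_0,\dots,t_{K-1})\in\mathcal T^K$.*

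*Proof.* Normalize as before and take $\bar t=K\max\mathcal T$. Let $\mathcal A$ be the set of all histories with entries in $\mathcal T$. They are all admissible. Apply Proposition 4.3, repeating objectives if it gives only three. By part (i), every run satisfies $x^k=x_{(t_0,\dots,t_{k-1})}$. Part (ii) then gives (5.2). □

In either setting, a guarantee $u_0(x^K)\le\varepsilon u_0(x^0)$ requires

$$K\ge C^{-1}\kappa\ln\frac1{64\varepsilon}.$$

By Lemma 2.1(iii), a constant stepsize achieves it in $\lceil2\kappa\ln(1/\varepsilon)\rceil$ iterations.

**Remark 5.3.** (i) Repeating an objective changes neither (1.1) nor $u_0$. The two theorems therefore hold for all $m\ge3$ and all $m\ge5$, respectively.

(ii) Some methods use a relaxed step $x^{k+1}=x^k+\alpha_k(\rho(x^k,t_k)-x^k)$ with $\alpha_k\in(0,1]$. Theorem 5.1 remains true if the rule also chooses $\alpha_k$ and sees $\max_j\{F_j(u)-F_j(x^k)\}$ along this segment. Indeed, by Proposition 4.3(i) the segment is the curve $t\mapsto\rho(x^k,t)$. The proof then applies to the history of the products $\alpha_kt_k$.

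(iii) The dimension in (4.1) is very large, but it can be reduced for predetermined schedules, AMPG1 and AMPG2. These rules use at most inner products of iterates and of gradients at iterates. Restrict the problem of Theorem 5.1 to the span of these vectors and of the $K+1$ comparison points used to prove (5.2). The run is unchanged and (5.1) persists, now with $n\le3K+2$. The functions $H_2$ and $H_3$ have at most $K+1$ affine pieces in total.

## 6. The lower bounds for the convex and nonconvex cases of Problem (P)

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $K\ge1$ and $L>0$. For every stepsize rule in the sense of Definition 2.2, there is a convex problem (P) with $m=3$ that satisfies Assumption 1, has $0<R<\infty$ and $0<\Delta<\infty$, and gives*

$$\min_{k\le K}u_0(x^k)\ge\frac{cLR^2}K,\qquad\min_{k\le K}|\theta(x^k,1/L)|\ge\frac{c\Delta}K . \tag{6.1}$$

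*For every finite nonempty $\mathcal T\subset(0,\infty)$, there is such a problem with $m=5$ for which (6.1) holds for all stepsize sequences in $\mathcal T^K$.*

*Proof.* Apply Theorem 5.1 or Theorem 5.2 with $\kappa=CK$. Then $u_0(x^k)\ge\Delta/(64e)>0$ for all $k\le K$. In particular, $R>0$.

By strong convexity, every point with $G(x)\le G(x^0)$ lies within $\sqrt{2\Delta/\mu}$ of the minimizer of $G$. Hence $R^2\le8\Delta/\mu=8CK\Delta/L$. This gives the first inequality with $c=1/(512eC)$. The second follows from $u_0(x)\le\kappa|\theta(x,1/L)|$. □

The two bounds match Lemma 2.1(ii) and (i) up to constants. The quantity $|\theta|$ plays the role of a squared stationarity residual. In this measure, the $\mathcal O(1/\sqrt K)$ rate for nonconvex problems is therefore optimal in both settings, and convex examples already show this.

## 7. Conclusions

We have shown that no deterministic rule of the kind described in Definition 2.2 improves the worst-case order of the proximal gradient method with three composite objectives. With five objectives, the same holds for every selection from a prescribed finite set of stepsizes. In particular, the practical gains of AMPG1 and AMPG2 reported in [1] cannot be explained by a better worst-case order under Assumption 1. Momentum does give a better order on the same convex problems [4].

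The construction relies on nonsmooth terms with very steep slopes. It does not settle the case of two objectives or that of a fixed number of smooth objectives. It also leaves open whether the finite set in Theorem 5.2 can be replaced by $(0,\infty)$.
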